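# Factor Adjustment without a Factor Model: Root-n Inference for Individual Mediation Effects under Exchangeable Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-adjusted tests for individual mediators assume that a few strong linear factors account for the variation the mediators share. We show that exchangeability of the mediator errors is enough. The latent variable may be infinite dimensional, may act through arbitrary measurable functions, and may confound both the exposure and the outcome. Under moment, positivity and effect-size conditions, a polynomial-time procedure estimates both path coefficients of each mediator with the same first-order expansion as an oracle that knows the confounder and every nuisance function. This holds for every fixed error law once the number of mediators $p$ is at least of the order of the sample size $n$, and no procedure has this property otherwise. The minimax rate for an individual mediation effect over all such laws is $\min(n,p)^{-1/2}$. We also obtain false discovery rate control under the composite null, with power when active mediators form a non-vanishing share of those tested, and show that this restriction cannot be removed in general.

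*Keywords:* High-dimensional mediation analysis; Unmeasured confounding; Exchangeable arrays; False discovery rate; Minimax rate

## 1 Introduction

High-dimensional mediation analysis asks which of many intermediate variables carry the effect of an exposure to an outcome. In omics studies the candidates share latent sources of variation, such as cell composition, ancestry and batch. These sources make the test statistics dependent. When they also affect the exposure or the outcome, they create mediation signals that are not causal.

Shi, Chen and Wang (2026) remove principal components from the errors of the mediator model and test the resulting pseudo-mediators. Their theory takes the factors to be few, linear and pervasive, and takes the exposure and the outcome error to be independent of them. They suggest that the adjustment also protects against spurious associations due to latent variation. Guarantees of that kind are available for linear factor models (Wang et al., 2017; Ćevid et al., 2020; Guo et al., 2022; see also Yadav et al., 2026). Whether many measured causes can replace a general unmeasured confounder has been disputed (Wang and Blei, 2019; D'Amour, 2019; Grimmer et al., 2023).

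Existing nonlinear results restrict the complexity of the latent structure. Adams and Hansen (2024) obtain oracle equivalence for a latent variable with finitely many values. Athey and Imbens (2025) prove consistency in smooth exchangeable panels. Feng (2020) and Deaner et al. (2026) obtain root-$n$ inference under smoothness conditions that make the nuisance errors $o_P(n^{-1/4})$. Some such condition might seem unavoidable. Without smoothness, the slope of a partially linear model need not be estimable at any polynomial rate, even when the confounder is observed (Ritov and Bickel, 1990).

We show that no such condition is needed when there are many mediators. We estimate the confounding terms consistently, at an arbitrarily slow rate, and cut the spectrum of the mediator residuals at the noise level. A nuisance error of length $o_P(\sqrt n)$ then produces a total squared error of $o_P(n+p)$ in the $p$ test statistics. Exchangeability divides this total evenly, so each statistic has error $o_P(1)$ when $p\gtrsim n$.

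There are three contributions. First, we prove an oracle expansion for both paths with no assumption on the dimension, strength, rank or smoothness of the latent structure (Theorem 1). Second, we prove false discovery rate (FDR) control for the composite null (Theorem 2). The convergence of the empirical distribution of the $p$-values, which Shi et al. assume for the exposure path, is derived here. Third, we find the minimax rate (Theorem 3) and show that the condition $p\gtrsim n$ is necessary, as is a restriction on sparsity in multiple testing (Theorem 4).

Several ingredients have precedents. Chatterjee (2015) showed that singular value thresholding is consistent for every graphon. Operator norm bounds on confounding bias appear in Ćevid et al. (2020) and Armstrong et al. (2022). Hirshberg and Wager (2021) showed that balancing weights can reduce the requirement on a regression estimate to consistency over a Donsker class. Treating causal coefficients as unrelated to the latent loadings follows Janzing and Schölkopf (2018). To our knowledge, root-$n$ inference for arbitrary exchangeable latent structure and its threshold are new.

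Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. We put $n_*=\min(n,p)$, and $n,p\to\infty$ in asymptotic statements. Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem Setup

For subjects $i=1,\dots,n$ we observe an exposure $s_i$, mediators $m_{ij}$ and an outcome $y_i$ satisfying
$$
y_i=s_i\alpha_s+\sum_{j=1}^p m_{ij}\alpha_j+\varepsilon_i,\qquad m_{ij}=s_i\gamma_j+r_{ij}. \tag{1}
$$
The coefficients are nonrandom and may depend on $n$. The $j$th mediation effect is $\gamma_j\alpha_j$, and the $j$th null hypothesis is $\gamma_j\alpha_j=0$. We do not assume that $s_i$, $\varepsilon_i$ and $r_{ij}$ are uncorrelated.

**Assumption 1 (Exchangeable errors).** There are latent states $f_i$ and mediator types $b_j$, taking values in standard Borel spaces, and a Markov kernel $\kappa$ with the following properties. The triples $(f_i,s_i,\varepsilon_i)$ are i.i.d. The $b_j$ are i.i.d. with law $\nu$ and independent of the triples. Given all these variables, the $r_{ij}$ are independent with laws $\kappa(f_i,b_j)$.

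By the Aldous–Hoover theorem (Aldous, 1981; Kallenberg, 2005, Chapter 7), every infinite array $(s_i,\varepsilon_i,r_{ij})$ whose law is invariant under relabeling subjects and relabeling mediators is a mixture of such laws. A linear factor model with i.i.d. loadings and independent noise is one example. Models 2, 3 and 5 in the simulations of Shi et al. have error laws of this form.

We merge latent states that give the same law $\kappa(f,b)$ for $\nu$-almost every $b$. Lemma 1 shows that Assumption 1 is preserved, and from now on $f_i$ denotes the merged state. Write
$$
r_{ij}=g(f_i,b_j)+u_{ij},\qquad s_i=\pi(f_i)+e_i,\qquad \varepsilon_i=h(f_i)+\beta e_i+\xi_i, \tag{2}
$$
where $g,\pi,h$ are conditional means and $\beta=E(\varepsilon e)/Ee^2$. Thus $E(e\mid f)=E(\xi\mid f)=0$ and $E(e\xi)=0$. The $n\times p$ matrices $M,R,G,U$ have columns $m_j,r_j,g_j,u_j$.

### 2.2 Latent Adjustment and Model Reformulation

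Fix a partition of the mediators into halves $J_1,J_2$ whose sizes differ by at most one. We describe the procedure for $J=J_1$. It is then repeated for $J=J_2$.

The mediators outside $J$ define a similarity matrix between subjects and a kernel ridge residual operator:
$$
\hat K_{il}=\exp\Big\{\frac1{|J^c|}\sum_{j\in J^c}\exp(-|m_{ij}-m_{lj}|)\Big\},\qquad S=(I+n^{-3/4}\hat K)^{-1}. \tag{3}
$$
Regress $SM_J$ on $\tilde s=Ss$, obtaining
$$
\tilde\gamma=\frac{(SM_J)^\top\tilde s}{\|\tilde s\|^2},\qquad \hat R=QSM_J,\qquad Q=I-\frac{\tilde s\tilde s^\top}{\|\tilde s\|^2}.
$$
Let $\sigma$ be a known upper bound on the sub-Gaussian scale of $u_{ij}$, and put $\tau=7\sigma\sqrt{n+p}$. Let $P$ and $\Pi$ project onto the left and right singular vectors of $\hat R$ with singular values above $\tau$. The pseudo-mediators and the adjusted outcome are
$$
\hat U=\hat R(I-\Pi)=(I-P)\hat R,\qquad \hat y=(I-P)QSy .
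$$
Since $QSs=0$, we have $\hat R=QSR_J$, and model (1) becomes
$$
\hat y=\hat U\alpha_J+\hat\xi,\qquad \hat\xi=(I-P)QS(\varepsilon+R_{J^c}\alpha_{J^c}). \tag{4}
$$

**Remark 1.** The rank of $\Pi$ does not estimate a number of factors. The spectrum may have no gap, and $\hat U$ may retain many weak factors. What we use is the bound $\|\hat U\|\le\tau$.

### 2.3 Test Statistic

For $j\in J$ define
$$
\hat\gamma_j=\frac{\{(I-\Pi)\tilde\gamma\}_j}{1-\Pi_{jj}},\qquad \hat\alpha_j=\frac{\hat u_j^\top\hat y}{\|\hat u_j\|^2},
$$
with sandwich variances
$$
\hat v_{\gamma j}=\frac{n\|\hat u_j\circ\tilde s\|^2}{\|\tilde s\|^4},\qquad \hat v_{\alpha j}=\frac{n\|\hat u_j\circ(\hat y-\hat\alpha_j\hat u_j)\|^2}{\|\hat u_j\|^4}.
$$
A ratio with zero denominator is set to zero. Let $p_{\gamma j}$ and $p_{\alpha j}$ be the two-sided normal $p$-values of $\sqrt n\hat\gamma_j/\hat v_{\gamma j}^{1/2}$ and $\sqrt n\hat\alpha_j/\hat v_{\alpha j}^{1/2}$. The joint significance statistic is $P_{\max,j}=\max(p_{\gamma j},p_{\alpha j})$.

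### 2.4 Multiple Testing and FDR Control

Let $\mathcal J$ be the nonrandom set of mediators under test. It may contain all of them or a small panel. Let $N_\gamma(t)$, $N_\alpha(t)$ and $N_{\max}(t)$ count the $j\in\mathcal J$ for which $p_{\gamma j}$, $p_{\alpha j}$ and $P_{\max,j}$ are at most $t$.

Suppose that two independent tests reject with probabilities $x,x'\ge t$. Under the composite null $(x-t)(x'-t)=0$, so $xx'=tx+tx'-t^2$. We therefore estimate the number of false discoveries by
$$
\hat V(t)=t\{N_\gamma(t)+N_\alpha(t)\}-|\mathcal J|t^2 .
$$
This is a variant of the estimates of Bogomolov and Heller (2018) and Dai et al. (2022). It covers all three null types without estimating their proportions.

Fix a level $q\in(0,1)$ and a finite grid $\mathcal T\subset(0,1)$. Let $\hat t$ be the largest $t\in\mathcal T$ with $\hat V(t)\le qN_{\max}(t)$, and reject when $P_{\max,j}\le\hat t$. If there is no such $t$, reject nothing.

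## 3 Theoretical Results

### 3.1 Regularity Conditions and Error Propagation

Fix constants $L\ge12$ and $\sigma^2\ge2$. These numerical lower bounds serve only to admit the Gaussian examples used in Section 3.4.

**Assumption 2 (Moments and positivity).** The moments $Es^4$, $E\varepsilon^4$ and $Er^4$ are at most $L$, and $Ee^2$ and $E\xi^2$ are at least $1/L$. Almost surely, $E(u^2\mid f,b)\ge1/L$ and $E\{\exp(tu)\mid f,b\}\le\exp(\sigma^2t^2/2)$ for all $t$.

For $v\in\mathbb R^p$, put $\operatorname{net}(v)=\max_{a=1,2}|\sum_{j\in J_a}v_j|$.

**Assumption 3 (Effect sizes).** For a given sequence $\delta_n$,
$$
\|\alpha\|\le L,\qquad \operatorname{net}(\alpha)\le L,\qquad \|\gamma\|^2\le Lp/n_*,\qquad \operatorname{net}(\gamma)\le\delta_np/\sqrt{n_*}.
$$

**Remark 2.** Neither vector has to be sparse. The conditions on $\alpha$ keep $E(\sum_j\alpha_jr_{ij})^2$ bounded. For $p\gtrsim n$, the bound on $\|\gamma\|$ says that the average of $n\gamma_j^2$ is bounded. The last condition then holds with $\delta_n\to0$ whenever $\gamma$ has $o(p)$ nonzero entries. Some condition of this kind is needed for identification: if $r_{ij}=f_i+u_{ij}$, adding $c$ to every $\gamma_j$ has the same effect as replacing $f_i$ by $f_i+cs_i$.

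**Proposition 1.** *Fix a law satisfying Assumptions 1 and 2. Suppose that Assumption 3 holds and $\liminf p/n>0$. Put $\xi'=\xi+U_{J^c}\alpha_{J^c}$, and let $(\hat w,w)$ be either $(\tilde s,e)$ or $(\hat\xi,\xi')$. Then:*

*(a) $\|U_J\|=O_P(\sqrt p)$, $\operatorname{rank}\Pi=o_P(n)$, and $\|\hat U-U_J\|_F=o_P(\sqrt{np})$.*

*(b) $\|\hat w-w\|=o_P(\sqrt n)$.*

*(c) $\|(I-\Pi)(SR_J)^\top\hat w-U_J^\top w\|=o_P(\sqrt{np})$.*

Parts (a) and (b) assert consistency without a rate. The usual product of these two errors is only $o_P(n\sqrt p)$. Part (c) gains a factor $\sqrt n$ over that product.

### 3.2 Asymptotic Normality

Let $E_b$ denote expectation given all the types. Put $\omega_j=E_bu_{ij}^2$ and $\zeta_{ij}=\xi_i+\sum_{l\ne j}\alpha_lu_{il}$. Define
$$
v_{\gamma j}=\frac{E_b(u_{ij}^2e_i^2)}{(Ee^2)^2},\qquad v_{\alpha j}=\frac{E_b(u_{ij}^2\zeta_{ij}^2)}{\omega_j^2},\qquad Z_{\gamma j}=\frac{u_j^\top e}{Ee^2\sqrt{nv_{\gamma j}}},\qquad Z_{\alpha j}=\frac{u_j^\top\zeta_j}{\omega_j\sqrt{nv_{\alpha j}}}.
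$$
These are the variances and standardized errors of an oracle. The oracle subtracts the true conditional means given $(f,b)$, then regresses $m_j$ on $s$ and regresses $y$ on $(s,m_j)$.

**Theorem 1.** *Fix any law satisfying Assumptions 1 and 2. Suppose that $\liminf p/n>0$ and $\delta_n\to0$. Uniformly over $j$, $\alpha_s$ and the effects satisfying Assumption 3,*
$$
\sqrt n(\hat\gamma_j-\gamma_j)=v_{\gamma j}^{1/2}Z_{\gamma j}+o_P(1),\qquad \sqrt n(\hat\alpha_j-\alpha_j)=v_{\alpha j}^{1/2}Z_{\alpha j}+o_P(1),
$$
*and $\hat v_{\gamma j}/v_{\gamma j}$ and $\hat v_{\alpha j}/v_{\alpha j}$ tend to one in probability. Both studentized errors converge to $N(0,1)$. If also $|\gamma_j|\le L$, then*
$$
\sqrt n(\hat\gamma_j\hat\alpha_j-\gamma_j\alpha_j)=\alpha_jv_{\gamma j}^{1/2}Z_{\gamma j}+\gamma_jv_{\alpha j}^{1/2}Z_{\alpha j}+o_P(1).
$$

**Remark 3.** Probabilities include the draw of the types. By Markov's inequality, the expansions also hold given the types for all but a vanishing fraction of mediators. This averaging takes the place of smoothness, and it separates our guarantee from those that fix the target's loading function.

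### 3.3 Validity of FDR Control

The estimate $\hat V$ requires the two oracle scores to be uncorrelated. The next condition ensures this. It holds under the independence assumptions of Shi et al.

**Assumption 4.** Either $\operatorname{Cov}(s,\varepsilon\mid f)=0$, or $E(u^2\mid f,b)$ does not depend on $f$.

Put $\mu_{\gamma j}=\sqrt n\gamma_j/v_{\gamma j}^{1/2}$ and $\mu_{\alpha j}=\sqrt n\alpha_j/v_{\alpha j}^{1/2}$. The oracle $p$-values are those of $\mu_{\gamma j}+Z_{\gamma j}$ and $\mu_{\alpha j}+Z_{\alpha j}$. Let $\psi(\mu,t)$ be the power of the two-sided level-$t$ normal test at mean $\mu$.

**Theorem 2.** *Suppose that the conditions of Theorem 1 and Assumption 4 hold, and that $|\mathcal J|\to\infty$. Then, uniformly over the effects:*

*(a) The false discovery proportion is at most $q+o_P(1)$, and $\limsup\mathrm{FDR}\le q$.*

*(b) At each $t\in\mathcal T$, the set $\{j\in\mathcal J:P_{\max,j}\le t\}$ differs from its oracle counterpart in $o_P(|\mathcal J|)$ elements.*

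*(c) Fix $a,\rho>0$. Suppose that $|\mu_{\gamma j}|,|\mu_{\alpha j}|\ge a$ on a nonrandom set $\mathcal A\subseteq\mathcal J$ of size at least $\rho|\mathcal J|$. If some $t\in\mathcal T$ satisfies $2t<q\rho\psi(a,t)^2$, the procedure rejects at least a fraction $\psi(a,t)^2-o_P(1)$ of $\mathcal A$.*

**Remark 4.** Suppose that $s_i$ is centered and independent of $f_i$, as in a randomized study. If (3) is computed from the least squares residuals of $M$ on $s$, the conclusions of Theorem 1 about $\alpha_j$ hold for every $\gamma\in\mathbb R^p$. Indeed, $\gamma$ enters that path only through $\hat K$. There it is replaced by $-R^\top s/\|s\|^2$, whose squared norm is $O_P(p/n)$, and Lemma 3 uses nothing more.

If the support of $\gamma$ grows and is recovered with probability tending to one, the proof of Theorem 2 applies with this support as $\mathcal J$ and $p_{\gamma j}=0$. Active mediators may then be an arbitrarily small fraction of all $p$ candidates.

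### 3.4 Optimality

Theorem 1 holds for each fixed law. The next result is uniform over laws and covers every relation between $n$ and $p$. Its upper bound is attained by ridge estimators of the kind used in linear mixed models.

**Theorem 3.** *Consider all laws satisfying Assumptions 1 and 2, and all effects satisfying Assumption 3 with $\delta_n=L$. Let $p\ge4$.*

*(a) There are estimators $\check\gamma_j,\check\alpha_j$ with the following property. For each $\epsilon>0$ there is $C=C(\epsilon,L,\sigma)$ such that, for $n\ge C$,*
$$
\sup P\big(|\check\gamma_j-\gamma_j|+|\check\alpha_j-\alpha_j|>C/\sqrt{n_*}\big)\le\epsilon .
$$

*(b) Every estimator $\hat\theta$ satisfies*
$$
\sup P\big(|\hat\theta-\gamma_1\alpha_1|\ge1/(4\sqrt{n_*})\big)\ge3/16,
$$
*even if the exposure is randomized and $\gamma=(1,0,\dots,0)$ is known.*

*Hence the minimax rate for $\gamma_j\alpha_j$, with $|\gamma_j|\le L$, is $\min(n,p)^{-1/2}$.*

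The last theorem gives converses for a single fixed law, which may be known to the statistician. FNR denotes the expected fraction of active mediators that are missed.

**Theorem 4.** *(a) If $\liminf p/n=0$, there is a law satisfying Assumptions 1, 2 and 4 such that, for all estimators $\hat\theta_n$ and all $C$,*
$$
\limsup_n\,\sup P\big(\sqrt n|\hat\theta_n-\gamma_1\alpha_1|>C\big)\ge1/4 .
$$
*The supremum is over $\alpha=(1,0,\dots,0)$ and $\gamma=(\gamma_1,0,\dots,0)$ with $|\gamma_1|\le p^{-1/2}$.*

*(b) Let $k_n\ge1$ and $a_n>0$ satisfy $\theta_n:=k_n/|\mathcal J|\to0$ and $\theta_npa_n^2\to0$. Let $\gamma$ be known and nonzero on $\mathcal J$. For each $\epsilon\in(0,1/2)$ there is a law with randomized exposure, satisfying Assumptions 1, 2 and 4, such that*
$$
\limsup_n\ \inf_{\text{procedures}}\ \sup\ (\mathrm{FDR}+\mathrm{FNR})\ge1-\epsilon .
$$
*The supremum is over $\alpha_s$ and over $\alpha$ as in Assumption 3 with exactly $k_n$ nonzero entries, all in $\mathcal J$ and equal to $\pm a_n$.*

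Theorems 1 and 4(a) show that **root-$n$ inference is possible for every law in the model if and only if $\liminf p/n>0$**. When $p\asymp n$ and the effects have order $n^{-1/2}$, part (b) applies to every vanishing share of active mediators. The positive share required in Theorem 2(c) therefore cannot be dropped.

## 4 Conclusion

With at least of order $n$ exchangeable mediators, latent adjustment recovers oracle inference for individual mediation effects, however complicated the shared confounder is. With fewer mediators, the worst-case error is of order $p^{-1/2}$.

The results have limits. Convergence in Theorem 1 comes with no rate, and we have not studied finite-sample performance. The oracle treats the other mediators' idiosyncratic contributions as noise, so sparsity of $\alpha$ could allow a smaller variance. Serially correlated idiosyncratic errors, which Shi et al. allow, are outside Assumption 1. Finally, Theorem 4(b) shows that finding a few weak mediators among many exposure-responsive candidates requires an assumption beyond exchangeability.

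# Supplementary Material

Section A proves the main results using the lemmas of Section B. The proofs of Proposition 1 and Theorems 1 and 2 apply along arbitrary sequences of admissible effects and indices, which gives the stated uniformity.

## A Proofs for Results in the Main Text

### A.1 Proof of Proposition 1

In this proof and the next, $R,G,U$ denote the columns in $J$. Since $p\gtrsim n$, we have $\tau=O(\sqrt p)$. Lemma 3 gives $S=TS_0$, where $S_0$ depends only on the latent states and $\|T-I\|=o_P(1)$.

*Step 1: a reference decomposition.* Given the states and types, $x^\top Uz$ is $\sigma$-sub-Gaussian for all unit vectors $x,z$. Taking $1/4$-nets of the two spheres gives
$$
P(\|U\|>5\sigma\sqrt{n+p})\le2\cdot9^{n+p}\exp\{-25(n+p)/8\}\to0 .
$$
Apply Lemma 3(c) to $g(\cdot,b)$ and use dominated convergence in $b$. This gives
$$
E\|S_0g_j\|^2=o(n). \tag{5}
$$
Put $X=S_0R$. By (5) and Lemma 3(b),
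$$
\|X-U\|_F\le\|S_0G\|_F+\|I-S_0\|_F\|U\|=o_P(\sqrt{np}).
$$
Let $P_0,\Pi_0$ be the left and right singular projections of $X$ for singular values above $6\sigma\sqrt{n+p}$. Let $k$ be their rank, and put $Y=(I-P_0)X=X(I-\Pi_0)$.

Mirsky's inequality bounds the sum of squared differences of ordered singular values by the squared Frobenius distance. Hence $k\sigma^2(n+p)\le\|X-U\|_F^2$ with probability tending to one, and $k=o_P(n)$. It follows that
$$
\|Y-U\|_F\le\|X-U\|_F+\sqrt k\|U\|=o_P(\sqrt{np}).
$$
The matrices $I-S_0$, $P_0$ and $(Y-U)^\top/\sqrt p$ all satisfy the hypotheses of Lemma 2. So for $w\in\{e,\xi'\}$,
$$
\|(I-S_0)w\|+\|P_0w\|+p^{-1/2}\|(Y-U)^\top w\|=o_P(\sqrt n). \tag{6}
$$

*Step 2: the exposure and the outcome error.* By Lemma 3(c) and (6), $\|S_0s-e\|=o_P(\sqrt n)$. Multiplying by $T$ proves (b) for $\tilde s$. In particular, $\|\tilde s\|^2/n\to Ee^2$ in probability.

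Next let $\varepsilon'=\varepsilon+\sum_{l\notin J}\alpha_lr_l$, so that
$$
\varepsilon'=h(f)+\sum_{l\notin J}\alpha_lg_l+\beta e+\xi'.
$$
Given the states, the vectors $S_0g_l$ are i.i.d. By (5),
$$
E\Big\|\sum_{l\notin J}\alpha_lS_0g_l\Big\|^2\le\{\|\alpha\|^2+\operatorname{net}(\alpha)^2\}E\|S_0g_1\|^2=o(n).
$$
Thus $\|S\varepsilon'-\beta e-\xi'\|=o_P(\sqrt n)$. Also $e^\top\xi'=O_P(\sqrt n)$, because given the types its summands are i.i.d. and centered, with bounded variance. Since $\|\tilde s-e\|=o_P(\sqrt n)$, we obtain
$$
\|QS\varepsilon'-\xi'\|=o_P(\sqrt n). \tag{7}
$$

*Step 3: the estimated projections.* We have $\hat R=QTX$. By (6),
$$
\|QP_0-P_0\|=\|P_0\tilde s\|/\|\tilde s\|=o_P(1).
$$
Lemma 4 therefore applies with $B=QT$ and $\eta=o_P(1)$. With probability tending to one,
$$
\|X(I-\Pi)\|\le4\tau,\qquad \operatorname{rank}\Pi\le k,\qquad \|\Pi(I-\Pi_0)\|+\|P(I-P_0)\|\le50\eta. \tag{8}
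$$
By (6) and (8), $\|P\xi'\|=o_P(\sqrt n)$. Together with (7), this proves (b) for $\hat\xi$.

The range of $P$ lies in that of $Q$, so $I-(I-P)Q$ is a projection of rank at most $k+1$. Hence
$$
\|\hat U-U\|_F\le\|T\|\|X-U\|_F+\|T-I\|\sqrt n\|U\|+\sqrt{k+1}\|U\|=o_P(\sqrt{np}).
$$
This completes (a).

*Step 4: the scores.* Since $SR=TX$,
$$
(I-\Pi)(SR)^\top\hat w-U^\top w=(I-\Pi)X^\top(T^\top\hat w-w+P_0w)-\Pi(I-\Pi_0)Y^\top w+(Y-U)^\top w .
$$
The first term has norm at most $4\tau\cdot o_P(\sqrt n)$, by (b), (6) and (8). The second has norm at most $50\eta\tau\|w\|$. The third is controlled by (6). Each is $o_P(\sqrt{np})$, which proves (c). ∎

### A.2 Proof of Theorem 1

Permuting the pairs $(b_j,r_j)$ for $j\in J$ preserves the joint law of the errors. It leaves $S,\tilde s,P,e,\xi'$ and $\hat\xi$ unchanged, and it permutes the indices of $U$, $\hat U$ and $\Pi$. Lemma 5 therefore applies to arrays built from these objects. Put $\Delta=\hat U-U$.

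*Oracle scores.* Given the types, the summands $u_{ij}e_i$ and $u_{ij}\zeta_{ij}$ are centered and i.i.d. over $i$. Given the state as well, $u_{ij}$ is independent of $(e_i,\zeta_{ij})$. So their variances are at least $L^{-2}$ and their fourth moments are bounded, uniformly in the types and effects. By Lyapunov's theorem, $Z_{\gamma j}$ and $Z_{\alpha j}$ are asymptotically standard normal given the types, with the same uniformity.

*Exposure path.* By definition,
$$
(1-\Pi_{jj})(\hat\gamma_j-\gamma_j)=\frac{\{(I-\Pi)(SR)^\top\tilde s\}_j}{\|\tilde s\|^2}-\sum_{l\in J\setminus\{j\}}\Pi_{jl}\gamma_l .
$$
Proposition 1 and Lemma 5(a) show that $\Pi_{jj}=o_P(1)$ and that the numerator equals $u_j^\top e+o_P(\sqrt n)$. By Lemma 5(b), the square of the last sum is
$$
O_P\big[p^{-2}\{\|\gamma\|^2\operatorname{rank}\Pi+\operatorname{net}(\gamma)^2\}\big]=o_P(1/n).
$$
This proves the first expansion.

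*Outcome path.* By (4),
$$
\|\hat u_j\|^2(\hat\alpha_j-\alpha_j)=\hat u_j^\top\hat\xi+\sum_{l\in J\setminus\{j\}}\alpha_l\hat u_j^\top\hat u_l .
$$
Since $Q\hat\xi=\hat\xi$, we have $\hat U^\top\hat\xi=(I-\Pi)(SR)^\top\hat\xi$. Proposition 1 and Lemma 5(a) give
$$
\hat u_j^\top\hat\xi=u_j^\top\xi'+o_P(\sqrt n),\qquad \|\hat u_j-u_j\|=o_P(\sqrt n).
$$
In particular $\|\hat u_j\|^2/n=\omega_j+o_P(1)$.

The matrix $D=\hat U^\top\hat U-U^\top U$ satisfies $\|D\|_F\le(\tau+\|U\|)\|\Delta\|_F=o_P(p\sqrt n)$. By Lemma 5(b), $\sum_{l\in J\setminus\{j\}}\alpha_lD_{jl}=o_P(\sqrt n)$. The right side above is therefore $u_j^\top\zeta_j+o_P(\sqrt n)$. This proves the second expansion. The expansion of the product follows by multiplication.

*Variance estimates.* Every row of a matrix has length at most its operator norm. For either pair $(\hat w,w)$, Cauchy–Schwarz therefore gives
$$
\sum_{j\in J}\|\hat u_j\circ\hat w-u_j\circ w\|^2\le2\tau^2\|\hat w-w\|^2+2\Big(\sum_iw_i^4\Big)^{1/2}\|\Delta\|\|\Delta\|_F=o_P(np).
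$$
By Lemma 5(a), the $j$th term is $o_P(n)$.

The vectors $D'_{jl}=\hat u_j\circ\hat u_l-u_j\circ u_l$ satisfy
$$
\sum_{j,l\in J}\|D'_{jl}\|^2\le(\tau+\|U\|)^2\|\Delta\|_F^2=o_P(np^2).
$$
Lemma 5(b) gives $\|\sum_{l\in J\setminus\{j\}}\alpha_lD'_{jl}\|=o_P(\sqrt n)$. Finally, $\max_i|\hat u_{ij}|\le\max_i|u_{ij}|+\|\hat u_j-u_j\|=o_P(\sqrt n)$, so $|\hat\alpha_j-\alpha_j|\,\|\hat u_j\circ\hat u_j\|=o_P(\sqrt n)$. Combining these bounds with (4),
$$
\|\hat u_j\circ\tilde s-u_j\circ e\|+\|\hat u_j\circ(\hat y-\hat\alpha_j\hat u_j)-u_j\circ\zeta_j\|=o_P(\sqrt n).
$$
Apply Chebyshev's inequality, given the types, to $\|u_j\circ e\|^2/n$ and $\|u_j\circ\zeta_j\|^2/n$. Both variance estimates are consistent, and Slutsky's theorem completes the proof. ∎

### A.3 Proof of Theorem 2

Fix $t,t'\in(0,1]$. Let $I_j=1(p_{\gamma j}\le t,\ p_{\alpha j}\le t')$, and let $I_j^*$ be its oracle version. By Theorem 1, each test statistic has the form $\{1+o_P(1)\}(\mu+Z)+o_P(1)$. The probability that $|\mu+Z|$ is within $\epsilon$ of a given critical value is at most $C\epsilon+o(1)$, uniformly. Hence
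$$
\max_jP(I_j\ne I_j^*)\to0,
$$
which proves (b).

Conditional independence gives
$$
E_b(u_{ij}^2e_i\zeta_{ij})=E_b\{E(u_{ij}^2\mid f_i,b_j)\,E(e_i\xi_i\mid f_i)\}.
$$
This is zero under either alternative in Assumption 4. For $j\ne l$, the only covariance between the scores of $j$ and $l$ that can be nonzero is
$$
E_b(u_{ij}\zeta_{ij}u_{il}\zeta_{il})=\alpha_j\alpha_lE_b(u_{ij}^2u_{il}^2).
$$
All but $L^2|\mathcal J|^{1/2}$ indices satisfy $|\alpha_j|\le|\mathcal J|^{-1/4}$. For these $j$ and every $l\ne j$, the four standardized scores converge to $N(0,I_4)$ given the types. The convergence is uniform over types, indices and rectangles. So the conditional covariance of $I_j^*$ and $I_l^*$ tends to zero uniformly. By Chebyshev's inequality, for every nonrandom $\mathcal A\subseteq\mathcal J$,
$$
\sum_{j\in\mathcal A}I_j=\sum_{j\in\mathcal A}\psi(\mu_{\gamma j},t)\psi(\mu_{\alpha j},t')+o_P(|\mathcal J|). \tag{9}
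$$

Put $x_j=\psi(\mu_{\gamma j},t)$ and $x_j'=\psi(\mu_{\alpha j},t)$. Applying (9) at $(t,1)$ and $(1,t)$ gives
$$
\hat V(t)=\sum_{j\in\mathcal J}(tx_j+tx_j'-t^2)+o_P(|\mathcal J|).
$$
Every summand is at least $t^2$, and for a null $j$ it equals $x_jx_j'$. Apply (9) to the null indices. The number $V(t)$ of false discoveries satisfies, simultaneously on the finite grid,
$$
V(t)\le\hat V(t)+o_P(|\mathcal J|),\qquad \hat V(t)\ge t^2|\mathcal J|-o_P(|\mathcal J|).
$$
Whenever $\hat t$ exists, $N_{\max}(\hat t)\ge\hat V(\hat t)/q$. Thus $V(\hat t)/N_{\max}(\hat t)\le q+o_P(1)$. The false discovery proportion is bounded by one, so (a) follows.

For (c), equation (9) shows that at least $\psi(a,t)^2|\mathcal A|-o_P(|\mathcal J|)$ members of $\mathcal A$ have $P_{\max,j}\le t$. Since $\hat V(t)\le2t|\mathcal J|$, we have $\hat t\ge t$ with probability tending to one. ∎

### A.4 Proof of Theorem 3

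*(a)* Here all $p$ columns are used, and all $O_P$ bounds are uniform over the class. Put $\lambda=n+p\le2np/n_*$ and
$$
Q_s=I-ss^\top/\|s\|^2,\qquad W=Q_sM=Q_sR,\qquad A=(I+W^\top W/\lambda)^{-1}.
$$
Define
$$
\check\gamma_j=\frac{(AM^\top s)_j}{A_{jj}\|s\|^2},\qquad \check\alpha_j=\frac{(AW^\top y)_j}{\lambda(1-A_{jj})}.
$$
We have $0\preceq A\preceq I$, $\|AW^\top\|\le\sqrt\lambda$ and $\|I-A\|_F^2\le n_*$. These matrices do not depend on the effects, so Lemma 5 applies.

Let $\bar r=R^\top s/\|s\|^2$. Then $(s^\top e)\bar r=R^\top e-W^\top e$. Moreover,
$$
E\|R^\top e\|^2=npE(r^2e^2)=O(np),\qquad s^\top e/n=Ee^2+O_P(n^{-1/2}).
$$
Thus $\|A\bar r\|^2=O_P(\lambda/n)$. Now
$$
A_{jj}(\check\gamma_j-\gamma_j)=(A\bar r)_j-\sum_{l\ne j}(I-A)_{jl}\gamma_l .
$$
By Lemma 5, the square of the right side is
$$
O_P\Big\{\frac{\lambda}{np}+\frac{n_*\|\gamma\|^2+\operatorname{net}(\gamma)^2}{p^2}\Big\}=O_P(1/n_*).
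$$
Since $1/A_{jj}\le1+\|r_j\|^2/\lambda=O_P(1)$, the bound for $\check\gamma_j$ follows.

Since $AW^\top W=\lambda(I-A)$,
$$
\lambda(1-A_{jj})(\check\alpha_j-\alpha_j)=(AW^\top\varepsilon)_j+\lambda\sum_{l\ne j}(I-A)_{jl}\alpha_l .
$$
By Lemma 5, the square of the right side is $O_P(\lambda n/p+\lambda^2n_*/p^2)=O_P(n^2/n_*)$. It remains to bound the denominator. The Schur complement formula gives
$$
\frac1{\lambda(1-A_{jj})}=\frac1\lambda+\frac1x,\qquad x=r_j^\top Br_j,\qquad B=Q_s(I+W_{-j}W_{-j}^\top/\lambda)^{-1}Q_s .
$$
Condition on the states, the types, $s$ and $R_{-j}$. The mean $\bar x$ of $x$ is at least $g_j^\top Bg_j+\operatorname{tr}B/L$. Because $0\preceq B\preceq I$, its variance is at most $C(\|B\|_F^2+\|Bg_j\|^2)\le C'\bar x$. Hence $x\ge\bar x/2$ except with conditional probability $4C'/\bar x$. By Jensen's inequality,
$$
\operatorname{tr}B\ge\frac{n}{1+\|R\|_F^2/(n\lambda)}-1 .
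$$
Since $\|R\|_F^2/(n\lambda)=O_P(1)$, we conclude that $n/x=O_P(1)$. This proves (a).

*(b)* Let $d=4p$. Let $s$, $\xi$, the $u_j$ and the coordinates of $f\in\mathbb R^d$ be independent standard normal variables. A type consists of a uniform index $k_j\in\{1,\dots,d\}$ and an independent uniform sign $\chi_j$. Put
$$
r_j=\chi_jf_{k_j}+u_j,\qquad \varepsilon=\xi+d^{-1/2}\sum_kf_k .
$$
Assumptions 1 and 2 hold. Take $\alpha=(\pm\Delta,0,\dots,0)$ with $\Delta=1/(2\sqrt d)$, and take $\alpha_s=-\alpha_1$. Then $y=\alpha_1r_1+\varepsilon$.

Let $\mathcal E_\pm$ be the event that $\chi_1=\mp1$ and no other mediator has index $k_1$. These two events have equal probability, at least $3/8$. Given types in $\mathcal E_\pm$, the observations are centered Gaussian, with
$$
\operatorname{Cov}(r_1,y)=\pm(2\Delta-d^{-1/2})=0,\qquad \operatorname{Var}(y)=2+2\Delta^2-2\Delta d^{-1/2}.
$$
The remaining covariances also do not depend on the sign. So the two conditional laws of the data coincide, while the targets are $\pm\Delta$. Under one of the signs, the error is at least $\Delta=1/(4\sqrt p)$ with probability at least $3/16$.

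If $n<p$, take instead independent standard normal errors and $\Delta=1/(4\sqrt n)$. The Kullback–Leibler divergence between the two laws is $1/8$. Pinsker's inequality and the two-point bound give error probability at least $3/8$. ∎

### A.5 Proof of Theorem 4

*(a)* Choose $n_\ell\uparrow\infty$ with $n_\ell/p_\ell\ge32^\ell$, where $p_\ell=p_{n_\ell}$. Put $d_\ell=\ell p_\ell$ and $\rho_\ell=2^{-\ell}d_\ell^{-1/2}$. With $s,\varepsilon,u_j,z_{\ell k}$ independent standard normal, let
$$
f_{\ell k}=\rho_\ell s+z_{\ell k}\quad(k\le d_\ell),\qquad r_j=\sum_{\ell\ge1}2^{-\ell}\chi_{j\ell}f_{\ell,k_{j\ell}}+u_j .
$$
The type consists of the independent uniform indices $k_{j\ell}$ and signs $\chi_{j\ell}$. Given its type, $r_j$ is Gaussian with variance below $2$. Also
$$
\operatorname{Var}(s\mid f)=\Big(1+\sum_\ell d_\ell\rho_\ell^2\Big)^{-1}=3/4,
$$
and merging states cannot decrease $Ee^2$. Thus Assumptions 1, 2 and 4 hold.

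At sample size $n_\ell$, take $\alpha_s=0$ and $\gamma_1=\pm\Delta_\ell$, where $\Delta_\ell=2^{-\ell}\rho_\ell$. Then $\sqrt{n_\ell}\Delta_\ell\ge(2^\ell/\ell)^{1/2}\to\infty$.

Consider the event that $\chi_{1\ell}=\mp1$ and no other mediator uses the index $k_{1\ell}$ at level $\ell$. Its probability is at least $(1-1/\ell)/2$. On this event,
$$
\gamma_1s+2^{-\ell}\chi_{1\ell}f_{\ell,k_{1\ell}}=\mp2^{-\ell}z_{\ell,k_{1\ell}} .
$$
The last variable is symmetric and independent of all other variables entering the data. The two conditional laws therefore coincide. Under one of the signs, the error is at least $\Delta_\ell$ with probability at least $(1-1/\ell)/4$.

*(b)* Choose a subsequence $n_\ell$, and index quantities along it by $\ell$, so that
$$
\sum_\ell\ell\theta_\ell\le\epsilon,\qquad \sum_\ell4a_\ell^2d_\ell\le1,\qquad\text{where } d_\ell=\lceil\ell^2\theta_\ell p_\ell\rceil .
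$$
This is possible because $\theta_np\ge1$, $\theta_n\to0$ and $\theta_npa_n^2\to0$. Let $s$, $\xi$ and $f_{\ell c}$ for $c\le d_\ell$ be independent standard normal, and put
$$
\varepsilon=\xi+\sum_\ell2a_\ell\sum_{c\le d_\ell}f_{\ell c}.
$$
With probability $\ell\theta_\ell$, a mediator has level $\ell$. Its error is then $\chi f_{\ell c}+u$, with a uniform sign $\chi$, a uniform index $c$ and independent $u\sim N(0,1)$. With the remaining probability it has level zero, and its error is independent $N(0,2)$ noise. Assumptions 1, 2 and 4 hold.

Work at $n=n_\ell$, and write $k=k_\ell$, $a=a_\ell$. Give $\alpha$ a uniform support of size $k$ in $\mathcal J$ and independent uniform signs. Put $\alpha_s=-\gamma^\top\alpha$. Since $ka^2\to0$, the conditions on $\alpha$ in Assumption 3 hold with prior probability tending to one.

Let $\mathcal C$ contain the mediators in $\mathcal J$ of two kinds:

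- active mediators of level zero;
- inactive mediators of level $\ell$ whose index no other mediator uses at that level.

The number of inactive level-$\ell$ mediators in $\mathcal J$ is binomial with mean $\ell k(1-\theta_\ell)$. The expected number of them that share an index is at most $\ell k\cdot p_\ell\ell\theta_\ell/d_\ell\le k$. Hence $|\mathcal C|\ge\ell k/2$ with probability tending to one.

Reveal $\mathcal C$, and the types and coefficients outside it. For each $j\in\mathcal C$, reveal one sign: that of $\alpha_j$ if $j$ is active, and that of its loading otherwise.

Given all types and coefficients, each $r_j$ with $j\in\mathcal C$ has variance $2$ and is independent of the other mediator errors. Its covariance with $y$ is $2a$ times the revealed sign. The variance of $y$ and all other covariances are also determined by the revealed information. The Gaussian law of the data is therefore determined by it. By symmetry of the prior, given this information and the data, each member of $\mathcal C$ is active with probability at most $k/|\mathcal C|$.

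Suppose $|\mathcal C|\ge\ell k/2$. A rejection set larger than $k\sqrt\ell$ has false discovery proportion at least $1-\ell^{-1/2}$. Any other rejection set contains, in conditional expectation, at most $2k/\sqrt\ell$ active members of $\mathcal C$. The expected number of active mediators outside $\mathcal C$ is at most $\epsilon k$. So the prior average of $\mathrm{FDR}+\mathrm{FNR}$ is at least $1-\epsilon-o(1)$ for every procedure. ∎

## B Technical Lemmas

**Lemma 1 (Merged latent state).** *In Assumption 1, one may take $f_i$ in the unit ball of a separable Hilbert space, with*
$$
E\{\exp(-|r_{ij}-r_{lj}|)\mid f_i,f_l\}=\langle f_i,f_l\rangle\qquad(i\ne l).
$$

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|)$ on $\mathbb R$. Its mean embedding is injective on probability measures (Sriperumbudur et al., 2010). Let $\Psi(f)\in L^2(\nu;\mathcal H)$ send $b$ to the embedding of $\kappa(f,b)$. Then $\|\Psi(f)\|\le1$, and $\Psi(f)=\Psi(f')$ exactly when $\kappa(f,\cdot)=\kappa(f',\cdot)$ almost everywhere.

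Define $\kappa'(x,b)$ by averaging $\kappa(f,b)$ over the conditional law of $f$ given $\Psi(f)=x$. By Fubini's theorem, $\kappa'(\Psi(f),b)=\kappa(f,b)$ almost surely. So Assumption 1 holds with $\Psi(f_i)$ and $\kappa'$. The displayed identity follows from conditional independence and the reproducing property. ∎

**Lemma 2.** *Let $\mathcal G$ be generated by the states, the types and $R_J$. Let $A$ be a $\mathcal G$-measurable matrix with $n$ columns, $\|A\|=O_P(1)$ and $\|A\|_F^2=o_P(n)$. Then $\|Aw\|^2=o_P(n)$ for $w\in\{e,\xi'\}$.*

*Proof.* Given $\mathcal G$, the $w_i$ are independent and centered. Their conditional variances $v_i$ satisfy $Ev_i^2\le Ew_i^4=O(1)$. Writing $A_i$ for the columns of $A$,
$$
E(\|Aw\|^2\mid\mathcal G)=\sum_iv_i\|A_i\|^2\le\Big(\sum_iv_i^2\Big)^{1/2}\|A\|\|A\|_F=o_P(n).\qquad∎
$$

**Lemma 3 (The smoother).** *Let $K_{il}=\exp\langle f_i,f_l\rangle$ and $S_0=(I+n^{-3/4}K)^{-1}$. Under the conditions of Proposition 1:*

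*(a) $S=TS_0$ with $\|T-I\|=O_P(n^{-1/4})$.*

*(b) $\|I-S_0\|_F^2\le3n^{1/4}$.*

*(c) For every fixed $\phi$ with $E\phi(f)^2<\infty$, we have $E\|S_0(\phi(f_i))_{i\le n}\|^2=o(n)$.*

*Proof.* Both $K$ and $\hat K$ are positive semidefinite by the Schur product theorem, so $\|S\|,\|S_0\|\le1$.

(a) Replacing $m$ by $r$ changes the average inside (3) by at most $|s_i-s_l|\,\|\gamma\|/|J^c|^{1/2}$. After this replacement, Lemma 1 shows that for $i\ne l$ the average has conditional mean $\langle f_i,f_l\rangle$ and variance at most $1/|J^c|$. The diagonal errors are bounded. Hence
$$
\|\hat K-K\|_F^2=O_P(n^2\|\gamma\|^2/p+n^2/p+n)=O_P(n).
$$
Now use $T=SS_0^{-1}=I+n^{-3/4}S(K-\hat K)$.

(b) We have $\|I-S_0\|_F^2\le\operatorname{tr}(I-S_0)\le n^{-3/4}\operatorname{tr}K\le3n^{1/4}$.

(c) Suppose first that $\phi$ is a finite combination of functions $\exp\langle x,\cdot\rangle$ with $\|x\|\le1$. Its vector of values is $K^{1/2}a$, where $\|a\|$ is at most its reproducing kernel norm $C_\phi$. Therefore $\|S_0K^{1/2}a\|^2\le n^{3/4}C_\phi^2$.

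These combinations are dense in $L^2$ (compare Christmann and Steinwart, 2010). Indeed, if $\phi$ is orthogonal to all of them, the entire function $t\mapsto E\{\phi(f)\exp(t\langle x,f\rangle)\}$ vanishes on $[-1,1]$ and hence everywhere. The signed measure $\phi\,dP_f$ then has zero characteristic functional, so $\phi=0$. Approximation and $\|S_0\|\le1$ give (c) for all $\phi$. ∎

The next lemma is a relative perturbation bound in the spirit of Li (1998). It does not depend on $\|X\|$, which may be far larger than the threshold.

**Lemma 4.** *Let $P_0,\Pi_0$ be the singular projections of a matrix $X$ for singular values above $6\tau/7$. Let $P,\Pi$ be those of $BX$ for singular values above $\tau$. Suppose that, for some $\eta\le1/20$,*
$$
\|B\|\le1+\eta,\qquad \|BP_0-P_0\|\le\eta,\qquad \|P_0B-P_0\|\le\eta .
$$
*Then $\|X(I-\Pi)\|\le4\tau$, $\operatorname{rank}\Pi\le\operatorname{rank}\Pi_0$, and $\|\Pi(I-\Pi_0)\|+\|P(I-P_0)\|\le50\eta$.*

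*Proof.* Put $Y=(I-P_0)X$, so that $\|Y\|\le6\tau/7$ and $\|B\|\|Y\|\le0.9\tau$. For any $v$,
$$
\|Xv\|\le\|P_0BXv\|+\eta\|Xv\|+\|Yv\|.
$$
Hence
$$
\|Xv\|\le2(\|BXv\|+\tau\|v\|). \tag{10}
$$
This proves the first claim. The second follows from $BX=BP_0X+BY$ and Weyl's inequality.

Write $BX\Pi=W\Lambda V^\top$ in reduced singular value form, so that $\|\Lambda^{-1}\|\le1/\tau$. By (10), $\|XV\Lambda^{-1}\|\le4$. Put $a=\|(I-\Pi_0)V\|$ and $a'=\|(I-P_0)W\|$. Since $Y^\top P_0=0$ and $Y\Pi_0=0$,
$$
\begin{aligned}
(I-\Pi_0)V&=\{Y^\top B^\top(I-P_0)W+Y^\top(P_0B-P_0)^\top W\}\Lambda^{-1},\\
(I-P_0)W&=(I-P_0)\{BY(I-\Pi_0)V+(BP_0-P_0)XV\}\Lambda^{-1}.
\end{aligned}
$$
Thus $a\le0.9a'+\eta$ and $a'\le0.9a+4\eta$. Adding gives $a+a'\le50\eta$. ∎

**Lemma 5 (From totals to single mediators).** *Let $d\ge4$, $t>0$ and $j\le d$.*

*(a) If $X_1,\dots,X_d\ge0$ are exchangeable, then $P(X_j>td^{-1}\sum_lX_l)\le1/t$.*

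*(b) Let $(D_{kl})_{k,l\le d}$ be Euclidean vectors whose joint law is invariant under simultaneous permutation of the two indices. For nonrandom $v\in\mathbb R^d$, put $\bar v=\sum_lv_l$ and*
$$
\Gamma=\frac{\|v\|^2}{d^2}\sum_{k,l}\|D_{kl}\|^2+\frac{\bar v^2}{d^3}\sum_k\Big\|\sum_lD_{kl}\Big\|^2 .
$$
*Then $P(\|\sum_{l\ne j}v_lD_{jl}\|^2>Ct\Gamma)\le1/t$ for an absolute constant $C$. Moreover,*
$$
\Gamma\le d^{-2}(\|v\|^2+\bar v^2)\sum_{k,l}\|D_{kl}\|^2,
$$
*and for scalar entries $\Gamma\le d^{-2}(\|v\|^2\|D\|_F^2+\bar v^2\|D\|^2)$.*

*Proof.* Apply an independent uniform permutation $\varrho$ to the indices, which does not change the law, and condition on the unpermuted array. Part (a) is then Markov's inequality.

For (b), condition also on $\varrho(j)=k$. The mean and variance formulas for a linear permutation statistic (Hoeffding, 1951), applied to each coordinate, give
$$
E\Big\|\sum_{l\ne j}v_lD_{k,\varrho(l)}\Big\|^2\le\frac{(\bar v-v_j)^2}{(d-1)^2}\Big\|\sum_{l\ne k}D_{kl}\Big\|^2+\frac{\|v\|^2}{d-2}\sum_l\|D_{kl}\|^2 .
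$$
Use $v_j^2\le\|v\|^2$, $\bar v^2\le d\|v\|^2$ and Cauchy–Schwarz. The right side is at most
$$
C\Big\{\frac{\|v\|^2}{d}\sum_l\|D_{kl}\|^2+\frac{\bar v^2}{d^2}\Big\|\sum_lD_{kl}\Big\|^2\Big\}.
$$
Averaging over $k$ gives $C\Gamma$. Since $\Gamma$ is permutation invariant, Markov's inequality proves the probability bound. The two bounds on $\Gamma$ follow from Cauchy–Schwarz and from $\|D\mathbf 1\|^2\le d\|D\|^2$. ∎
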